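\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\one}{\mathbf{1}}

\title{Hiding two solutions in model RB:\\ A short proof for the expected number of solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider model RB below its satisfiability threshold, under the usual conditions $\alpha>1/k$ and $k\ge 1/(1-p)$. We give a one-page proof of Zhou's theorem that forcing two arbitrary assignments to be solutions leaves the expected number of solutions asymptotically unchanged. The proof uses one overlap parameter and a geometric series. The scopes of a forced instance are uniformly random, as in Zhou's generator. If one instead conditions an unforced instance on having two given solutions, the same estimate proves the conclusion on average over a uniformly random pair. For prescribed pairs the conditioned statement can fail, and we determine for which $k$ and $p$ it holds for all pairs throughout the satisfiable phase.
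\end{abstract}

\section{Introduction}

Random constraint satisfaction problems near their satisfiability threshold are a standard source of benchmarks. An incomplete solver has to be tested on instances known to be satisfiable, and these are usually obtained by planting a solution. Planting may bias the ensemble, as it does for random $3$-SAT. This has led to schemes that counteract the bias \cite{AJM,JMS}, to the study of quiet planting \cite{KZ}, and to SAT generators with several hidden solutions \cite{Ahmadi,Zhao}.

Model RB, introduced by Xu and Li \cite{XL00}, has domains that grow polynomially with the number of variables. Xu and Li located its threshold by showing that, below it, the number $N$ of solutions satisfies $\E[N^2]\sim\E[N]^2$. It follows that one hidden solution does not affect the expected number of solutions asymptotically \cite{XBHL,XL03}.

Zhou \cite[Theorem 1]{Zhou} extended this statement to two hidden solutions $\sigma,\tau$. The argument there, which is the only one we know of, classifies a third assignment $\omega$ by three overlaps and applies Stirling's formula to the resulting triple sum. It treats slowly and quickly growing domains separately, and for the former it divides the summation range into more than a dozen regions.

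In this paper we keep track of a single number: how many variables receive from $\omega$ a value used there by $\sigma$ \emph{or} by $\tau$. The hidden solutions can help $\omega$ to satisfy a constraint only if all the variables of that constraint are of this kind. For a random $\omega$ this number is a sum of independent indicators, whatever $\sigma$ and $\tau$ are. Two hidden solutions are therefore no harder to handle than one. The remaining one-dimensional sum is bounded by a geometric series, in the same way for all admissible domain sizes.

Forced instances are described in two ways in \cite{Zhou}. They are defined by a generator, but the computation conditions an unforced instance on having $\sigma$ and $\tau$ as solutions. With two hidden solutions these ensembles differ, so we treat both. Under the hypotheses of \cite{Zhou}, recalled in (\ref{eq:hyp}) below, we prove the theorem for the generator and every pair. For the conditioned ensemble we prove it on average over the pair. For a prescribed pair the conditioned statement is false in general, and we give a criterion that decides it apart from a borderline case.

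No earlier result is needed in the proofs, but several ideas are borrowed. The convexity of $\ln(1+cx^k)$ and the cutoff just above the typical overlap come from \cite{XL00}. The second moment is written as a binomial average in \cite{LXZ,XL00}, and inequality (\ref{eq:g}) is a case of one obtained in the proof of \cite[Lemma 4.8]{LXZ}. Comparing planted and unplanted laws through the density $N/\E[N]$ is standard \cite{AC,KZ}.

Section \ref{sec:results} contains the definitions and statements. The entire proof of the main theorem is in Section \ref{sec:main}. Section \ref{sec:rest} proves the other results. We end with the translation to independent sets and some open questions.

\section{Model RB and main results}\label{sec:results}

\subsection{Model RB}

Throughout the paper, the integer $k\ge2$ and the reals $\alpha$, $p\in(0,1)$ and $r>0$ are constants satisfying
\begin{equation}\label{eq:hyp}
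\alpha>\frac1k,\qquad k\ge\frac1{1-p},\qquad r<r_c=-\frac{\alpha}{\ln(1-p)}.
\end{equation}
Put $\lambda=1/(1-p)$ and $\rho=\lambda-1$, so that $\rho\le k-1$ and $\ln\lambda=\alpha/r_c$. Let $d$, $m$ and $b$ be the integers nearest to $n^\alpha$, $rn\ln n$ and $(1-p)d^k$. All asymptotics refer to $n\to\infty$.

An instance has $n$ variables with values in $[d]=\{1,\dots,d\}$, and $m$ independent constraints. In an \emph{unforced} instance each constraint consists of
\begin{itemize}
\item a \emph{scope}, which is a uniformly random sequence of $k$ distinct variables;
\item a uniformly random set of $b$ \emph{permitted} tuples in $[d]^k$.
\end{itemize}
An assignment in $[d]^n$ is a \emph{solution} if its tuple on every scope is permitted.

\medskip
\noindent\textbf{Forced instances.} Given assignments $\sigma,\tau$, the generator of \cite[Section 2.1]{Zhou} builds each constraint as follows.
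\begin{itemize}
\item Draw a uniformly random scope.
\item Permit the tuples of $\sigma$ and $\tau$ on this scope, which may coincide.
\item Add uniformly random new tuples until $b$ tuples are permitted.
\end{itemize}
The choice $\sigma=\tau$ hides a single solution.

\subsection{Main results}

As in \cite{Zhou}, $\E[N]$ and $\E_f[N^{**}]$ denote the expected numbers of solutions of an unforced and of a forced instance.

\begin{theorem}\label{thm:main}
Under (\ref{eq:hyp}),
\[
\lim_{n\to\infty}\frac{\E_f[N^{**}]}{\E[N]}=1,
\]
uniformly over all pairs $\sigma,\tau\in[d]^n$. The same limit therefore holds when the pair is drawn from any distribution.
\end{theorem}

Let $\mathcal P$ be the law of an unforced instance. Let $\mathcal P^*$ and $\mathcal P^{**}$ be the laws of forced instances with one and with two hidden assignments, chosen independently and uniformly.

\begin{corollary}\label{cor:tv}
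Under (\ref{eq:hyp}), both $\mathcal P^*$ and $\mathcal P^{**}$ are at total variation distance $o(1)$ from $\mathcal P$. In particular, this holds for the three laws of the number of solutions, and the success probabilities of any algorithm on the three ensembles differ by $o(1)$.
\end{corollary}

This is the form in which we prove the distribution and hardness statements of \cite{Zhou}. The error is additive because the ratio $\mathcal P^*(N=t)/\mathcal P(N=t)$ equals $t/\E[N]$ whenever it is defined. The hidden assignments are random because an algorithm could simply output a fixed one.

We turn to the conditioned ensemble. Let $P(\sigma,\tau)$ be the probability that $\sigma$ and $\tau$ both solve an unforced instance, and let $\E[N\mid\sigma,\tau]$ be the expectation of $N$ given this event. Unlike the generator, conditioning favours the scopes on which $\sigma$ and $\tau$ agree, by a factor of about $\lambda$.

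\begin{theorem}\label{thm:third}
Under (\ref{eq:hyp}), $\E[N^3]\sim\E[N]^3$. Moreover, the average of $\E[N\mid\sigma,\tau]$ over all pairs is $(1+o(1))\E[N]$, both for uniform weights and for weights proportional to $P(\sigma,\tau)$.
\end{theorem}

Let $S_0$ be the number of variables on which $\sigma$ and $\tau$ agree, and define
\[
h(s)=\ln\frac{1+(\lambda^2-1)s^k}{1+(\lambda-1)s^k}.
\]

\begin{theorem}\label{thm:fixed}
Assume (\ref{eq:hyp}), and consider a sequence of pairs with $S_0/n\to s\in[0,1]$.
\begin{enumerate}
\item[(i)] If $s=0$ or $rh(s)<\alpha s$, then $\E[N\mid\sigma,\tau]/\E[N]\to1$.
\item[(ii)] If $rh(s)>\alpha s$, then $\E[N\mid\sigma,\tau]/\E[N]\to\infty$.
\end{enumerate}
If $kp(1-p)\ge-\ln(1-p)$, then for every $r<r_c$ the ratio tends to $1$ uniformly over all pairs. Otherwise case (ii) occurs for some $s<1$ and $r<r_c$.
\end{theorem}

For example, take $k=2$, $p=1/2$, $\alpha=1$, $r=1.4<1/\ln2$ and $s=3/4$. Then $rh(s)=1.4\ln(43/25)>0.759>\alpha s$, so the conditioned ratio diverges. In the notation of \cite[Section 3.1]{Zhou}, the divergence comes from the vertex $s_1=s_2=s=s_0$, which is missing from the boundary points checked there.

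\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Given that $i\in\{0,1,2\}$ specified tuples are permitted by a constraint, any other tuple is permitted with probability
\begin{equation}\label{eq:tuple}
\frac{b-i}{d^k-i}=\lambda^{-1}\bigl(1+O(d^{-k})\bigr).
\end{equation}
Since $k\alpha>1$, we have $(1+O(d^{-k}))^m=1+o(1)$. In particular $\E[N]\sim d^n\lambda^{-m}$.

Fix $\sigma,\tau$, and let $\mu$ be the uniform distribution on scopes. For an assignment $\omega$, let $B$ be the set of scopes on which the tuple of $\omega$ equals that of $\sigma$ or that of $\tau$. A forced constraint is certainly satisfied by $\omega$ if its scope is in $B$, and otherwise it is satisfied with probability (\ref{eq:tuple}). As $\mu(B)+\lambda^{-1}(1-\mu(B))=\lambda^{-1}(1+\rho\mu(B))$, independence of the constraints gives
\begin{equation}\label{eq:ratio}
\frac{\E_f[N^{**}]}{\E[N]}=(1+o(1))\,\E_\omega\bigl[(1+\rho\mu(B))^m\bigr],
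\end{equation}
where $\omega$ is uniform in $[d]^n$ and the error is uniform in $\sigma,\tau$. The last expectation is at least $1$, so only an upper bound is needed. Let
\[
Y=\bigl|\{i:\omega_i\in\{\sigma_i,\tau_i\}\}\bigr|.
\]
This is a sum of $n$ independent indicators, each of mean at most $2/d$. A scope in $B$ contains only variables counted by $Y$, whence
\begin{equation}\label{eq:B}
\mu(B)\le\binom Yk\Big/\binom nk\le (Y/n)^k.
\end{equation}

\begin{lemma}\label{lem}
Fix constants $K>0$ and $r'>r$. Let $Y$ be a sum of $n$ independent indicators, each of mean at most $2/d$, and let $\phi$ satisfy
\[
0\le\phi(x)\le\min\{Kx^k,\ \alpha x/r'\}\qquad(0\le x\le1).
\]
Then $\E\bigl[e^{m\phi(Y/n)}\bigr]\le1+o(1)$, uniformly in $Y$ and $\phi$.
\end{lemma}

\begin{proof}
If $Y/n\le(\ln n)/d$, then $m\phi(Y/n)\le Km(\ln n)^kd^{-k}=o(1)$. These values of $Y$ contribute at most $1+o(1)$.

Now let $j=xn$ be an integer with $(\ln n)/d<x\le1$. A union bound gives $\Prob[Y=j]\le\binom nj(2/d)^j\le(2e/(xd))^j$. Hence the value $j$ contributes at most $t(x)^j$, where
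\[
t(x)=\frac{2e}{xd}\exp\Bigl\{\frac mn\cdot\frac{\phi(x)}x\Bigr\}
=O\Bigl(\frac{n^{r\phi(x)/x}}{xd}\Bigr).
\]
If $x\le1/\ln n$, then $\phi(x)/x\le K/\ln n$ and $xd>\ln n$, so $t(x)=O(1/\ln n)$. If $x>1/\ln n$, then $\phi(x)/x\le\alpha/r'$ gives $t(x)=O(n^{-\alpha(1-r/r')}\ln n)$. Thus $t(x)\le C/\ln n$ throughout, for a constant $C$. All these values together contribute at most $\sum_{j\ge1}(C/\ln n)^j=o(1)$.
\end{proof}

Take $\phi(x)=\ln(1+\rho x^k)\le\rho x^k$. For $c>0$ we have
\begin{equation}\label{eq:convex}
\bigl(\ln(1+cx^k)\bigr)''=\frac{ckx^{k-2}(k-1-cx^k)}{(1+cx^k)^2}.
\end{equation}
Since $\rho\le k-1$, the function $\phi$ is convex on $[0,1]$, and so $\phi(x)\le x\phi(1)=\alpha x/r_c$. By (\ref{eq:B}) and Lemma \ref{lem} with $r'=r_c$, the expectation in (\ref{eq:ratio}) is at most $1+o(1)$, uniformly in $\sigma,\tau$. This proves Theorem \ref{thm:main}.\qed

\begin{remark}\label{rem:many}
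The same proof allows the generator to hide any $H\le n^\gamma$ assignments, for a constant $\gamma<\min\{\alpha-1/k,\ \alpha(1-r/r_c)\}$. The error in (\ref{eq:tuple}) becomes $O(Hd^{-k})=o(1/m)$. Let $Y$ count the variables on which $\omega$ agrees with some hidden assignment, so that $H/d$ replaces $2/d$. Move the cutoff to $x_0=(H\ln n)/d$, for which still $mx_0^k=o(1)$. The two bounds on $t(x)$ become $O(1/\ln n)$ and $O(Hn^{-\alpha(1-r/r_c)}\ln n)$, and both tend to $0$.
\end{remark}

\section{Proofs of the remaining results}\label{sec:rest}

\subsection{Proof of Corollary \ref{cor:tv}}

Let $W=N/\E[N]$. An unforced constraint accepts $\sigma$ with the same probability on every scope. Forcing one solution is therefore the same as conditioning on it, and averaging over $\sigma$ shows that $\mathcal P^*$ has density $W$ with respect to $\mathcal P$. Theorem \ref{thm:main} with $\sigma=\tau$ now says that $\E[W^2]\to1$, that is, $\E[(W-1)^2]\to0$. By the Cauchy--Schwarz inequality,
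\[
\E|W-1|\to0\qquad\text{and}\qquad\E|W^2-1|\to0.
\]
The first limit is the claim for $\mathcal P^*$.

For independent uniform $\sigma,\tau$, the probability that they have the same tuple on one of the $m$ scopes is at most $md^{-k}=o(1)$. Outside this event, (\ref{eq:tuple}) shows that the generator outputs each instance $I$ solved by $\sigma$ and $\tau$ with probability $(1+o(1))\lambda^{2m}\mathcal P(I)$. Averaging over the $d^{2n}$ pairs gives, uniformly over sets $\mathcal E$ of instances,
\[
\mathcal P^{**}(\mathcal E)\le o(1)+(1+o(1))\,\E[W^2\one_{\mathcal E}]\le\mathcal P(\mathcal E)+o(1).
\]
The same bound for the complement of $\mathcal E$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:third}}

Let $A$ be the set of scopes on which $\sigma$ and $\tau$ have the same tuple, so that $\mu(A)\le(S_0/n)^k$. Write $\langle\cdot\rangle$ for the average with respect to $\mu$, and $P(\sigma,\tau,\omega)$ for the probability that all three assignments solve an unforced instance. On any scope, $\sigma,\tau$ have $2-\one_A$ distinct tuples, and $\sigma,\tau,\omega$ have $3-\one_A-\one_B$. By (\ref{eq:tuple}), uniformly in the assignments,
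\begin{equation}\label{eq:joint}
P(\sigma,\tau)\sim\lambda^{-2m}\langle\lambda^{\one_A}\rangle^m,\qquad
P(\sigma,\tau,\omega)\sim\lambda^{-3m}\langle\lambda^{\one_A+\one_B}\rangle^m.
\end{equation}
The Cauchy--Schwarz inequality and (\ref{eq:B}) give
\[
\langle\lambda^{\one_A+\one_B}\rangle\le e^{g(S_0/n)+g(Y/n)},\qquad\text{where } g(x)=\tfrac12\ln\bigl(1+(\lambda^2-1)x^k\bigr)\le\lambda^2x^k.
\]
On $[0,1]$ we have $e^g\le\lambda\le k$, so $xg'=ke^{-g}\sinh g\ge g$. Thus $g(x)/x$ is nondecreasing, and
\begin{equation}\label{eq:g}
g(x)\le xg(1)=\alpha x/r_c.
\end{equation}
Let $\sigma,\tau,\omega$ be independent and uniform. Apply Lemma \ref{lem} first to $Y$, with $\sigma,\tau$ fixed, and then to $S_0$, which is binomial with parameters $n$ and $1/d$. This yields
\[
\frac{\E[N^3]}{\E[N]^3}\le(1+o(1))\,\E_{\sigma,\tau}\Bigl[e^{mg(S_0/n)}\,\E_\omega\bigl[e^{mg(Y/n)}\bigr]\Bigr]\le1+o(1).
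\]
As $\E[N]\le\E[N^2]^{1/2}\le\E[N^3]^{1/3}$, these three quantities are asymptotically equal.

Finally, $\E[N\mid\sigma,\tau]=\sum_\omega P(\sigma,\tau,\omega)/P(\sigma,\tau)$. Its average with weights proportional to $P(\sigma,\tau)$ is $\E[N^3]/\E[N^2]\sim\E[N]$. By (\ref{eq:joint}), every pair satisfies $\E[N\mid\sigma,\tau]\ge(1-o(1))\E[N]$ and $P(\sigma,\tau)\ge(1-o(1))\lambda^{-2m}$. The latter bounds the uniform average from above by $(1+o(1))d^{-2n}\lambda^{2m}\E[N^3]\sim\E[N]$.\qed

\subsection{Proof of Theorem \ref{thm:fixed}}

Put $a=\mu(A)^{1/k}$, so that $a\to s$. Expanding $\lambda^{\one_A+\one_B}=(1+\rho\one_A)(1+\rho\one_B)$ in (\ref{eq:joint}), we obtain
\begin{equation}\label{eq:cond}
\frac{\E[N\mid\sigma,\tau]}{\E[N]}\sim\E_\omega\left[\Bigl(1+\rho\,\frac{\mu(B)+\rho\mu(A\cap B)}{1+\rho a^k}\Bigr)^m\right].
\end{equation}

(i) By (\ref{eq:B}), the right side is at most $\E_\omega[e^{m\psi(Y/n)}]$, where
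\[
\psi(x)=\ln\Bigl(1+\rho\,\frac{x^k+\rho\min\{x,a\}^k}{1+\rho a^k}\Bigr)\le\rho\lambda x^k.
\]
Up to an additive constant, $\psi(x)$ equals $\ln(1+cx^k)$ with $c=\rho\lambda/(1+\rho a^k)$ on $[0,a]$, and with $c=\rho/(1+\rho\lambda a^k)$ on $[a,1]$. In both cases $cx^k\le\rho$, so (\ref{eq:convex}) shows that $\psi$ is convex on each of the two intervals. Its values at the endpoints are
\[
\psi(0)=0,\qquad\psi(a)=h(a),\qquad\psi(1)=\alpha/r_c.
\]
By the hypothesis of (i), and since $h(a)=O(a^k)$ when $s=0$, there is a constant $r'\in(r,r_c)$ with $h(a)\le\alpha a/r'$ for large $n$. Then $\psi(x)\le\alpha x/r'$ on $[0,1]$, and Lemma \ref{lem} gives the upper bound. The lower bound is immediate from (\ref{eq:cond}).

(ii) With probability $d^{-S_0}$, the assignment $\omega$ agrees with $\sigma$ wherever $\tau$ does. In that case $A\subseteq B$. Hence the right side of (\ref{eq:cond}) is at least
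\[
d^{-S_0}e^{mh(a)}=\exp\bigl\{(rh(s)-\alpha s+o(1))\,n\ln n\bigr\}\to\infty.
\]

For the last two assertions, differentiation gives
\[
\frac{sh'(s)}{h(s)}=\frac{k}{1+\rho s^k}\cdot\frac{1-e^{-h(s)}}{h(s)}\qquad(0<s\le1).
\]
As $h$ is increasing, both factors decrease with $s$. Their product at $s=1$ is $kp(1-p)/\ln\lambda$. If this is at least $1$, then $h(s)/s$ is nondecreasing, so $rh(s)\le rs\ln\lambda<\alpha s$ for all $s\in(0,1]$. Thus (i) applies along every subsequence on which $S_0/n$ converges, which gives uniformity. Otherwise $h(s)/s>h(1)=\alpha/r_c$ for $s$ slightly below $1$, and (ii) applies once $r$ is close enough to $r_c$.\qed

\section{Hiding maximum independent sets in graphs}

For $k=2$ the results carry over to the graphs considered in \cite[Section 5]{Zhou}. Take a vertex for each variable--value pair. Join two vertices if they belong to the same variable, or if some constraint forbids them together. No independent set has more than $n$ vertices, and those with exactly $n$ are the solutions. Hence, for $\alpha>1/2$, $p\le1/2$ and $r<r_c$, hiding two such sets with the generator changes their expected number by a factor $1+o(1)$. If the two sets are chosen independently and uniformly, the law of the graph changes by $o(1)$ in total variation.

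\section{Conclusions}

Counting the variables on which an assignment meets some hidden solution reduces Theorem \ref{thm:main} to one binomial estimate. The same estimate gives the third moment and handles the conditioned ensemble. Remark \ref{rem:many} partly answers a question of \cite{Zhou}: a small power of $n$ solutions can be hidden without changing the expected number of solutions asymptotically. We do not know the best exponent. We have also left open the borderline case $rh(s)=\alpha s>0$ of Theorem \ref{thm:fixed}, and the more slowly growing domains studied in \cite{LXZ}.

\end{document}
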